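# THE TREE OF SHAPES OF A UNIFORM RANDOM HISTOGRAM: FALSE ALARMS, HEIGHT, AND A CORRECTED HELMHOLTZ TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Helmholtz principle has been combined with the Fast Level Set Transform to find histogram modes of arbitrary shape, although the tested shapes are chosen by the data. The behavior of this search on noise is analyzed for $M\ge N$ uniform samples in $N$ bins and for shapes that avoid the border. The height of the tree, and the largest log likelihood ratio of a mode with at most $N/2$ bins, are determined up to powers of $\log M$ in terms of critical percolation. It follows that no number of tests polynomial in $N$ controls the false alarms for all $M$. For hexagonal bins, up to the same factors, the height is $\min\{(M/N)^{2/7},N^{1/2}\}$, and the largest log likelihood ratio is $N^{3/4}$ once $M\ge N^{7/4}$. A correction is then given: ties are broken at random, and each shape is eroded by one bin before its samples are counted. Under the uniform model the corrected test has at most $\epsilon$ expected false alarms for every $M$ and $N$. It detects flat modes containing a square whose side exceeds a constant, with a sample size that is optimal for squares up to a constant factor.

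*Mathematics Subject Classification.* 68T45, 62H35, 60K35.

*Key words and phrases.* Helmholtz principle, tree of shapes, histogram analysis, percolation.

## 1. Introduction.

The Helmholtz principle declares a structure meaningful when its probability under a noise model, multiplied by the number of tests, is small [5]. This product is the number of false alarms (NFA). The usual guarantee attached to it requires a list of tests that is fixed before the data are seen. For modes of arbitrary shape in a two dimensional histogram, such a list is exponentially long.

Flenner, Hewer and Kenney [8] avoided this list by testing only the shapes of the Fast Level Set Transform (FLST) [13]. Their false alarm theorem counts all connected sets without holes, but their algorithm uses the number of rectangles instead, a choice that they supported by simulation. They also pointed out that no estimate was available for the height of the FLST tree in terms of the numbers of samples and bins. Three questions result. What is the true number of tests when the data select the shapes? How tall is the tree? Can a search restricted to the tree be both valid and as sensitive as an unrestricted search?

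A related search, over the components of upper level sets with their holes left open, is due to Patil and Taillie [16]. Arias-Castro and Grimmett [3] analyzed it by percolation methods, together with the largest component test also studied by Langovoy and Wittich [12]. They found both tests suboptimal for detecting a square of side $\ell$. With a threshold tuned near the critical point, their guarantee for the largest component test needs a signal of about $\ell^{-3/4}$ per site. The optimal order is $\ell^{-1}$ up to a logarithm [2, 19].

It has long been known that level lines of independent noise are percolation interfaces; see for example [11]. At the critical level these curves have dimension greater than one [1], and on the triangular lattice their exponents are known [6, 18]. This roughness is the source of the effects studied below. Every bin along the edge of an upper shape has been selected for having a high count. The resulting bias is proportional to the perimeter, whereas the test allows for fluctuations of the order of the square root of the area.

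The first result of this paper measures that bias. For all $M\ge N$, and for shapes that avoid the border and fill at most half the domain, the logarithm of the true number of tests is determined within a factor of order $\log M$. In general the number of rectangles is too small and the number of all shapes is too large. The second result determines the height of the tree of a uniform histogram within a power of $\log M$. Both results hold for the square bins of [8]. Explicit exponents are obtained for hexagonal bins.

The third result answers the last question for flat modes. Since the FLST fills holes, the event that a set is a shape does not involve the bins deep inside it. Those bins can be tested as if the set had been chosen in advance. This is the spatial Markov property of percolation, used in the manner of selective inference [7]. Moreover, once ties are broken, a flat region contains critical shapes of size comparable to its own. The corrected test therefore reaches the optimal rate for squares, with no threshold to tune.

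Section 2 collects the definitions, the percolation estimates and three lemmas whose proofs are deferred to the Appendix. False alarms are treated in Section 3 and the height in Section 4. Section 5 presents the corrected test and does not use the three lemmas.

## 2. Preliminaries.

The bins form the set $\Omega=\{1,\dots,L\}^2$, and $N=L^2$. Distances and diameters refer to the maximum norm, and $B(x,n)$ is the ball of radius $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. The notation $u\asymp v$ means $cv\le u\le Cv$.

### 2.1. The tree of shapes.

Given a function $g$ on $\Omega$ and a level $\lambda$, call a bin *black* if $g\ge\lambda$ there, and *white* otherwise. Two conventions are considered.

- In the *square* convention of [8], black bins are 8-connected and white bins are 4-connected.
- In the *hexagonal* convention, both colors use the six neighbors $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. This is the adjacency of hexagonal bins.

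All statements apply to both conventions unless one is named.

**Definition 2.1.** Let $A$ be a connected component of one color that contains no border bin of $\Omega$. Its holes are the bounded components of $\mathbb Z^2\setminus A$ for the adjacency of the opposite color. The union $S$ of $A$ and its holes is a *shape* at level $\lambda$. It is an upper shape if $A$ is black and a lower shape if $A$ is white.

The *rim* $\partial S$ consists of the bins of $S$ that have a neighbor outside $S$ for the opposite adjacency. The *outer rim* $\partial^+S$ consists of the bins outside $S$ that have a neighbor in $S$ for the adjacency of $A$.

Components that meet the border are omitted because their treatment varies between implementations. Any two shapes of $g$ are nested or disjoint [13], so the shapes form a tree when $\Omega$ is added as the root.

The border theorem of digital topology [17], [9, Chapter 2] states that $\partial S$ is connected for the adjacency of $A$, and $\partial^+S$ is connected for the opposite adjacency. Both sets have diameter at least that of $S$, and every bin of $\partial S$ is within distance one of $\partial^+S$.

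A set marked as upper or lower will be called a *candidate* if it is a shape of that type for some function.

**Lemma 2.2.** *An upper candidate $S$ is a shape of $g$ at level $\lambda$ if and only if*
$$\max_{\partial^+S}g<\lambda\le\min_{\partial S}g. \tag{1}$$
*For a lower candidate the two rims are exchanged. A function has at most $2N$ shapes.*

**Proof.** Suppose that $S$ comes from a black component $A$. A bin of $\partial S$ cannot be in a hole, so it is in $A$. A bin $y\in\partial^+S$ is adjacent to $A$ and is therefore white. Indeed, $y$ can touch a hole only diagonally in the square convention, and then the two common 4-neighbors belong to $A$.

Conversely, assume (1). The connected set $\partial S$ lies in one black component $A$, which cannot leave $S$. The unbounded component of $\mathbb Z^2\setminus A$ contains $\mathbb Z^2\setminus S$, and it cannot enter $S$ without passing through $\partial S$. Filling the holes of $A$ thus gives $S$. Lower shapes are handled in the same way.

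By (1), an upper shape is determined by a rim bin $v$ of minimal value: it is the filled component of $\{g\ge g(v)\}$ that contains $v$. A lower shape is likewise determined by a rim bin of maximal value. This gives the bound $2N$. □

### 2.2. Meaningful modes.

A density is a function $f\ge0$ on $\Omega$ with average one. Under $\mathbb P_f$, each of $M$ independent samples falls in bin $x$ with probability $f(x)/N$. The histogram is denoted by $h$, and $k(S)=\sum_{x\in S}h(x)$. The ratio $m=M/N$ is the *load*. The a-contrario model $\mathbb P$ is the case $f=1$.

The score of a set $S$ is its log likelihood ratio
$$T(S)=M\,H\Big(\frac{k(S)}M,\frac{|S|}N\Big),\qquad H(r,p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}.$$
In [8], a shape is an $\epsilon$-meaningful mode if $k(S)>m|S|$ and $|R|e^{-T(S)}<\epsilon$. The algorithm there takes the number of tests to be $|R|=L^2(L+1)^2/4\le N^2$. Define
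$$T=\max\{T(S):\ S\text{ is a shape of }h,\ k(S)>m|S|,\ |S|\le N/2\},$$
with $T=0$ if there is no such shape. One of these shapes is declared meaningful exactly when $T>\log(|R|/\epsilon)$.

Let $\tilde{\mathbb P}_f$ be the law under which the counts $h(x)$ are independent Poisson variables with means $mf(x)$. The uniform case $\tilde{\mathbb P}$ is extended to all of $\mathbb Z^2$.

**Lemma 2.3.** *Every event $E$ satisfies $\mathbb P_f(E)\le e\sqrt M\,\tilde{\mathbb P}_f(E)$. If $E$ depends only on a set of bins of total probability at most $1/2$, then $\mathbb P_f(E)\le2\tilde{\mathbb P}_f(E)$.*

**Proof.** The law $\mathbb P_f$ is $\tilde{\mathbb P}_f$ conditioned on $k(\Omega)=M$, an event of probability at least $1/(e\sqrt M)$. This proves the first bound. For the second, recall that the point masses of a Poisson law of mean $u$ are at most $(2eu)^{-1/2}$. The total count of the remaining bins has mean at least $M/2$, so the density of the conditioned marginal is at most $e\sqrt M/\sqrt{eM}<2$. □

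### 2.3. Percolation estimates.

Under $\tilde{\mathbb P}$, the coloring at an integer level $\lambda$ is site percolation in which a bin is black with probability
$$p_\lambda=\Pr(\mathrm{Poisson}(m)\ge\lambda).$$
Consecutive values of $p_\lambda$ differ by at most $m^{-1/2}$. If $m\ge1$ and $p_\lambda$ lies in a fixed compact subinterval of $(0,1)$, Stirling's formula shows that the Poisson masses at $\lambda-1$ and $\lambda$ are at least $cm^{-1/2}$.

Let $p_c$ be the critical probability for black paths. The *minority* color is black if $p\le p_c$ and white otherwise. The correlation length $\xi(p)\ge1$ is the smallest size at which the minority color crosses a square with probability below a fixed small constant, and $\xi(p_c)=\infty$.

Let $A_\lambda(x,n)$ be the event that paths of both colors join $B(x,1)$ to distance $n$ from $x$. It depends only on $B(x,n)\setminus\{x\}$. By Section 2.1, it holds at every rim bin of a shape at level $\lambda$ whose diameter is at least $2n$. Let $\pi_2(n)$ be its probability at $p_c$, and let $\pi_4(n)$ be the corresponding probability for four paths of alternating colors. For $n\le1$ these events are taken to be certain. Define
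$$\Lambda(n)=n^2\pi_2(n),\qquad w(n)=\frac1{n^2\pi_4(n)},\qquad \Psi(n)=\frac{\Lambda(n)^2}{n^2},\qquad\Phi(n)=\Lambda(n)w(n).$$
Informally, $\Lambda(n)$ is the length of a level line of diameter $n$, and $w(n)$ is the width of the range of $p$ in which such lines occur.

The following facts belong to Kesten's near-critical theory [10]. The numbers refer to Nolin's account [15], whose Section 8.1 discusses the square lattice.

**(P1) Crossings.** For each $K$ there is $c_K>0$ such that, if $1/K\le p\le1-1/K$ and $n\le K\xi(p)$, a rectangle with sides $n$ and $Kn$ is crossed lengthwise by a prescribed color with probability at least $c_K$. This is the Russo–Seymour–Welsh estimate.

**(P2) Decay** (Lemma 39). For every $p$, a square of side $3n$ contains a minority path of diameter at least $n-1$ with probability at most $Ce^{-cn/\xi(p)}$.

**(P3) Stability and separation** (Theorems 11 and 27, Proposition 12). For $n\le\xi(p)$, the two-arm probability at parameter $p$ is at most $C\pi_2(n)$. Suppose also that $p$ lies in a fixed compact subinterval of $(0,1)$ and that $x\in B(0,n)$. Then, with probability at least $c\pi_2(n)$, a black path joins $x$ to the top of $[-2n,2n]\times[-2n,4n]$ and a white path joins $x-(0,1)$ to the bottom of $[-2n,2n]\times[-4n,2n]$, each inside its rectangle.

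**(P4) Scaling relation** (Proposition 34). For $p\ne p_c$, $|p-p_c|\asymp w(\xi(p))$.

**(P5) Power bounds.** There is $a\in(0,1)$ such that, for $1\le r\le s$,
$$c\Big(\frac rs\Big)^{1-a}\le\frac{\pi_2(s)}{\pi_2(r)}\le C\Big(\frac rs\Big)^{a},\qquad c\Big(\frac rs\Big)^{2-a}\le\frac{\pi_4(s)}{\pi_4(r)}\le C\Big(\frac rs\Big)^{a}\frac{\pi_2(s)}{\pi_2(r)}.$$
These follow from quasi-multiplicativity, the five-arm exponent $2$ (Theorem 24), the power decay of one arm, and Reimer's inequality in an annulus, which gives $\pi_5\le\pi_1\pi_4$ and $\pi_4\le\pi_2^2$.

In the hexagonal convention, Du, Gao, Li and Zhuang [6, (1.6)] sharpened the exponents of [18] to
$$\pi_2(n)\asymp n^{-1/4},\qquad\pi_4(n)\asymp n^{-5/4}. \tag{2}$$

Three consequences will be used. First, (P2) and (P5) extend the upper bound $C\pi_2(n)$ in (P3) to all $p$ and $n$. Second, each $F\in\{\Lambda,\Psi,\Phi,1/w\}$ satisfies $F(1)=1$ and
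$$c(s/r)^a\le F(s)/F(r)\le C(s/r)^2\qquad(1\le r\le s). \tag{3}$$
Third, (P4) and (3) give, for $t\ge1$,
$$\begin{aligned}|p-p_c|\le cw(n)&\ \Rightarrow\ \xi(p)\ge n,\\ |p-p_c|\le w(n)&\ \Rightarrow\ \xi(p)\ge cn,\\ \xi(p)\ge n/t&\ \Rightarrow\ |p-p_c|\le Ct^2w(n).\end{aligned} \tag{4}$$

### 2.4. Level lines of noise.

The three lemmas of this section concern $\tilde{\mathbb P}$. The first limits the length of level lines.

**Lemma 2.4.** *Let $Q$ be a square of side at most $9s$. For $x\in Q$ and $0\le n\le s$, let $E(x,n)$ be events that decrease in $n$, depend only on $B(x,n)$, and have probability at most $q\pi_2(n)$. If $V$ is the number of $x\in Q$ for which $E(x,s)$ holds, then*
$$\tilde{\mathbb E}\exp\Big(\frac{cV}{1+q\Lambda(s)}\Big)\le2.$$

The second shows that a long level line encloses area. An *$s$-cell* is a square $Q$ of the regular grid of mesh $s$. The concentric squares of sides $3s$ and $5s$ are written $3Q$ and $5Q$.

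**Lemma 2.5.** *For every $\eta>0$ there are $b,K>0$ with the following property. For every level $\lambda$ and every $s$-cell $Q$, there is an event $G_Q$ of probability at least $1-\eta$, determined by $5Q$, on which:*

1. *every shape at level $\lambda$ of diameter at least $3s$ whose rim meets $Q$ has at least $bs^2$ bins in $5Q$;*
2. *if $s>K\xi(p_\lambda)$, there is no such shape.*

The third constructs a shape with a long rim. Given integers $r,n\ge1$, define a rectangle, a ring and a strip by
$$\begin{aligned}\Gamma&=[-2r,(5n+7)r]\times[-4r,7r],\\ O&=\Gamma\setminus\big([0,(5n+5)r]\times[-2r,5r]\big),\\ U&=[2r,(5n+3)r]\times(2r,4r].\end{aligned}$$
For $1\le i\le n$, the $i$th *column* is $[5ir-2r,5ir+2r]\times[-4r,4r]$. A bin $x\in B((5ir,0),r)$ is a *contact* at level $\lambda$ if two paths exist inside this column: a black path from $x$ to the top row that avoids $O$, and a white path from $x-(0,1)$ to the bottom row that avoids $U$.

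**Lemma 2.6.** *Let $\lambda'\ge\lambda\ge\lambda''$ be levels whose parameters lie in a fixed compact subinterval of $(0,1)$ and have correlation lengths at least $r$. Let $F$ be the event that $U$ has a black lengthwise crossing at level $\lambda'$ and that a white circuit goes around the ring $O$ at level $\lambda''$.*

1. *With probability at least $c^n$, the event $F$ holds and every column has at least $c\Lambda(r)$ contacts at level $\lambda$.*
2. *On $F$, the filled component at level $\lambda$ of such a crossing is an upper shape $S$ with $S\cup\partial^+S\subset\Gamma$. Every contact $x$ satisfies $x\in\partial S$ and $x-(0,1)\in\partial^+S$.*

## 3. False alarms of the FLST search.

Assume $M\ge N$ in this section and the next. The answer depends on how close the histogram has a level to the critical one. Choose an integer $\lambda_*\ge1$ that minimizes $|p_\lambda-p_c|$, and set
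$$\delta=|p_{\lambda_*}-p_c|,\qquad \xi_*=\min\{L,\xi(p_{\lambda_*})\}.$$
Then $\delta\le m^{-1/2}$, and $p_{\lambda_*}$ stays in a compact subinterval of $(0,1)$. By (P4) and (3), every level satisfies $\xi(p_\lambda)\le C\xi(p_{\lambda_*})$.

**Theorem 3.1.** *For every $\eta>0$ there are $c_\eta>0$ and $L_\eta$ such that, for $L\ge L_\eta$ and $M\ge N$,*
$$\mathbb P\Big(T\ge c_\eta\Psi(\xi_*)\log\frac{eL}{\xi_*}\Big)\ge1-\eta,\qquad \mathbb P\big(T\le C\Psi(\xi_*)\log M\big)\ge1-\frac1M.$$

The two bounds have the same order whenever $\xi_*\le L^{1-c}$, because (P4) then forces $m\le CN^2$.

**Corollary 3.2.**

1. *For every $A$ and $\eta>0$ there is $m_0$ such that $\mathbb P(T>A\log N)\ge1-\eta$ whenever $m\ge m_0$ and $L\ge m_0$. Hence no $|R|$ polynomial in $N$ bounds the expected number of $\epsilon$-meaningful shapes by $\epsilon$ for all $M$, $N$ and $\epsilon$.*
2. *In the hexagonal convention, $\Psi(\xi_*)\asymp\min\{\delta^{-2},N^{3/4}\}$. In particular, for $L\ge L_\eta$ and $M\ge N^{7/4}$, with probability at least $1-\eta-1/M$,*
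$$c_\eta N^{3/4}\le T\le CN^{3/4}\log M.$$

**Proof.** Since $w(n)\ge n^{-2}$, (P4) gives $\xi_*\ge c\min\{L,\delta^{-1/2}\}\ge c\min\{L,m^{1/4}\}$. By (P5),
$$\Psi(\xi_*)\log(eL/\xi_*)\ge c\,\xi_*^{2a}\log(eL/\xi_*)\ge c\,\xi_*^{a}\log L.$$
This proves the first statement. For the second, (2) gives $\Psi(n)\asymp n^{3/2}$ and $\xi(p)\asymp|p-p_c|^{-4/3}$, and $\delta^{-2}\ge m$. □

A large load is not needed for the failure. For each $\lambda\ge2$ there is a load $m_\lambda>1$ at which $p_\lambda=p_c$. If $M=\lceil m_\lambda N\rceil$, then $\delta\le1/N$ and $\xi_*\asymp L$. The score of pure noise is then a positive power of $N$ at a bounded load.

Both halves of the proof use the standardized counts $Y_x=(h(x)-m)/\sqrt m$ and their sums $X(S)=\sum_{x\in S}Y_x$. For $r\ge p$, the entropy $H(r,p)$ lies between $(r-p)^2/(2r)$ and $(r-p)^2/(p(1-p))$. Thus, if $X(S)>0$ and $|S|\le N/2$,
$$\frac{X(S)^2}{2(|S|+X(S))}\le T(S)\le\frac{2X(S)^2}{|S|}. \tag{5}$$

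### 3.1. Proof of the lower bound.

Work under $\tilde{\mathbb P}$ at the level $\lambda_*$, and let $r\le\xi_*$. Let $\mathcal S$ be the family of upper shapes at this level with $S\cup\partial^+S\subset\Gamma$ and $|\partial S|\ge cn\Lambda(r)$. By Lemma 2.6, $\mathcal S$ is nonempty with probability at least $c^n$. Let $S_*$ be its member of largest area, with ties broken by a fixed rule.

Fix a candidate $S$. When $\partial^+S$ is white, each black component is either contained in $S$ or disjoint from it. Components of the second kind do not depend on the colors in $S$, and components of the first kind give shapes contained in $S$. Together with Lemma 2.2, this shows that $\{S_*=S\}$ is determined by the colors outside $S\setminus\partial S$.

Given $S_*=S$, the counts in $S$ are therefore independent. They are Poisson on $S\setminus\partial S$, and Poisson conditioned to be at least $\lambda_*$ on $\partial S$. On the rim, $Y_x$ has second moment at most $1/p_{\lambda_*}$ and mean
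$$\frac{\sqrt m\,\Pr(\mathrm{Poisson}(m)=\lambda_*-1)}{p_{\lambda_*}}\ge2\kappa,$$
where $\kappa\in(0,1]$ is a constant. Cantelli's inequality gives $X(\partial S)\ge\kappa|\partial S|$ with probability at least $c$. Independently, $X(S\setminus\partial S)\ge0$ with probability at least $c$, since a Poisson variable of mean $u\ge1$ is at least $u$ with probability bounded below.

Hence, with probability at least $e^{-C_1n}$, the rectangle $\Gamma$ contains a shape and its outer rim with
$$|\partial S|\ge cn\Lambda(r),\qquad|S|\le Cnr^2,\qquad X(S)\ge\kappa|\partial S|. \tag{6}$$

Take $r=\lceil\beta\xi_*\rceil$ with $\beta$ small, and $n=\max\{1,\lfloor C_1^{-1}\log(L/r)\rfloor\}$. The last probability is then at least $cr/L$. The left half of $\Omega$ holds at least $cL^2/(nr^2)$ disjoint translates of $\Gamma$, and these are independent. All of them fail with probability at most
$$\exp\Big(-\frac{c\,L/r}{\log(L/r)}\Big).$$
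This is at most $\eta/2$ when $\beta$ is small and $L$ is large.

By Lemma 2.3, a shape satisfying (6) exists in the left half of $\Omega$ with $\mathbb P$-probability at least $1-\eta$. The left side of (5) increases with $X(S)$, and $\kappa|\partial S|\le|S|$. Therefore
$$T(S)\ge\frac{\kappa^2|\partial S|^2}{4|S|}\ge cn\Psi(r)\ge c_\eta\Psi(\xi_*)\log\frac{eL}{\xi_*}.\qquad\square$$

### 3.2. Proof of the upper bound.

Say that an estimate holds *overwhelmingly* if, for any fixed $A$, its $\tilde{\mathbb P}$-probability of failure can be made at most $M^{-A}$ by enlarging its constants. By Lemma 2.3, polynomially many such estimates hold simultaneously with $\mathbb P$-probability at least $1-M^{-2}$. Only the levels $1,\dots,M$ need to be considered.

The main step is a reverse isoperimetric inequality.

**Lemma 3.3.** *Overwhelmingly, every shape at the levels $1,\dots,M$ satisfies*
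$$|\partial S|^2\le C\,|S|\,\Psi(\xi_*)\log M.$$

**Proof.** Fix a level $\lambda$ and a power of two $s\le L$. Call an $s$-cell $Q$ good if the event $G_Q$ of Lemma 2.5 holds, with a small absolute constant $\eta_0$ in place of $\eta$. Let $V_Q$ count the bins $x\in Q$ at which $A_\lambda(x,s)$ holds. The cells split into 25 classes, and within a class the squares $5Q$ are disjoint.

Let $\mathcal A$ be a fixed set of $n$ cells. Any $n/2$ of them include $n/50$ from a single class. The probability that at least half of $\mathcal A$ is bad is thus at most $2^n\eta_0^{n/50}\le e^{-5n}$. Lemma 2.4 and Hölder's inequality over the classes give
$$\tilde{\mathbb E}\exp\Big(\frac{c}{\Lambda(s)}\sum_{Q\in\mathcal A}V_Q\Big)\le2^n,$$
so $\sum_{\mathcal A}V_Q\le Cn\Lambda(s)$ except with probability $e^{-5n}$.

A given cell belongs to at most $e^{4n}$ 8-connected sets of $n$ cells. Put $n_0=\lceil C\log M\rceil>16$. Overwhelmingly, for all $\lambda$ and $s$, every 8-connected set of $n\ge n_0$ cells that meets $\Omega$ has at least $n/2$ good cells and satisfies $\sum V_Q\le Cn\Lambda(s)$.

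Now let $S$ be a shape at level $\lambda$. If $|\partial S|<n_0$, then $|\partial S|^2\le n_0|S|$ and the claim holds. Otherwise let $s$ be the largest power of two for which $\partial S$ meets $n\ge n_0$ cells. Maximality gives $n<4n_0$. Since $n>16$, the diameter of $S$ is at least $3s$, and in particular $s\le L$.

The cells that meet $\partial S$ form an 8-connected set. One of them is good, so $s\le K\xi(p_\lambda)$ and hence $s\le C\xi_*$. Every rim bin is counted by some $V_Q$, and every bin lies in 25 of the squares $5Q$. Consequently
$$|\partial S|\le Cn\Lambda(s),\qquad|S|\ge nbs^2/50.$$
It follows from (3) that $|\partial S|^2/|S|\le Cn_0\Psi(s)\le C\Psi(\xi_*)\log M$. □

For $m\ge1$ and $|u|\le1$, one has $\tilde{\mathbb E}e^{uY_x}\le e^{u^2}$. A union bound over all 8-connected subsets of $\Omega$ shows that, overwhelmingly, every shape satisfies
$$X(\partial S)\le C(|\partial S|+\log M).$$

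For a fixed candidate $S$, the event that $S$ is a shape is independent of the counts in $S\setminus\partial S$, by Lemma 2.2. The probabilities of these events sum to at most $2N$. By Chernoff's bound, the expected number of shapes with
$$X(S\setminus\partial S)>2\sqrt{|S|t}+2t$$
is therefore at most $2Ne^{-t}$. Take $t=C\log M$.

For shapes with $|S|\ge\log M$, these two estimates give $X(S)\le C|\partial S|+C\sqrt{|S|\log M}$. Lemma 3.3 and (5) then give the required bound on $T(S)$.

There are at most $2M^5$ connected sets with fewer than $\log M$ bins. For each of them, Hoeffding's inequality gives $\mathbb P(k(S)>m|S|,\ T(S)\ge t)\le e^{-t}$. Taking $t=8\log M$ completes the proof of Theorem 3.1. □

## 4. The height of the tree.

Let $D$ be the height of the tree of $h$, which is the largest number of shapes that contain a common bin. The complexity analysis of [8] uses the bound $D<M$.

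Two mechanisms limit $D$ in a uniform histogram. A level line of diameter $n$ exists over a range of $p$ of width $w(n)$. Over this range about $\Lambda(n)w(n)$ of the bins along it change color, while the histogram has about $\sqrt m\,w(n)$ distinct levels. The two quantities balance at the scale
$$\rho=\max\{n\le L:\ \Lambda(n)\le\sqrt m\}.$$

**Theorem 4.1.** *For every $\eta>0$ there are $c_\eta>0$ and $L_\eta$ such that, for $L\ge L_\eta$ and $M\ge N$,*
$$\mathbb P\big(D\ge c_\eta\Phi(\rho)\big)\ge1-\eta,\qquad\mathbb P\big(D\le C\Phi(\rho)\log^4M\big)\ge1-\frac1M.$$
*In the hexagonal convention, $\Phi(\rho)\asymp\min\{(M/N)^{2/7},N^{1/2}\}$.*

**Proof.** The last statement follows from (2), which gives $\Lambda(n)\asymp n^{7/4}$ and $\Phi(n)\asymp n$. By (3), $\Lambda(s)\le C\sqrt m$ for $s\le\rho$, and $\Lambda(\rho)\ge c\sqrt m$ if $\rho<L$.

*Lower bound.* Let $r=\lceil\beta\rho\rceil$ with $\beta$ small. If $\Phi(r)$ is below a large absolute constant, it suffices to show that $D\ge1$, and this follows from Theorem 3.1.

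Otherwise, note that consecutive values of $p_\lambda$ differ by at most $C/\Lambda(r)$. There are therefore levels $\lambda_0>\dots>\lambda_J$ with
$$J\ge c\Phi(r),\qquad|p_{\lambda_j}-p_c|\le cw(r),\qquad p_{\lambda_{j+1}}-p_{\lambda_j}\ge1/\Lambda(r).$$
By (4), Lemma 2.6 applies with $n=1$, $\lambda'=\lambda_0$, $\lambda''=\lambda_J$ and $\lambda=\lambda_j$. On $F$, fix one black crossing of $U$ at level $\lambda_0$. Its filled components at the levels $\lambda_j$ are shapes $S_0\subset\dots\subset S_J$.

Fix $j<J$. With probability at least $c$, the event $F$ holds and there are at least $c\Lambda(r)$ contacts at level $\lambda_j$. This event is determined by the counts in $U\cup O$ and the colors of the other bins at level $\lambda_j$. Given these data, the bins immediately below the contacts become black at level $\lambda_{j+1}$ independently, each with probability at least $1/\Lambda(r)$. Any bin that does so belongs to $S_{j+1}\setminus S_j$. Hence $\tilde{\mathbb P}(F,\ S_{j+1}\ne S_j)\ge c$.

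The number of strict inclusions, set to zero off $F$, is at most $J$ and has mean at least $cJ$. It is therefore at least $cJ/2$ with probability at least $c/2$. The left half of $\Omega$ contains $c(L/r)^2$ disjoint translates of $\Gamma$. For small $\beta$ and large $L$, one of them succeeds with probability at least $1-\eta/2$. Lemma 2.3 and (3) finish this part.

*Upper bound.* Fix a bin $x$. At most four shapes of diameter less than two contain $x$. For a power of two $s\le L$, let $D_s$ count the shapes that contain $x$ and have diameter in $[2s,4s)$. They lie in $B(x,4s)$.

By (P2), overwhelmingly, every level $\lambda\le M$ of such a shape satisfies $\xi(p_\lambda)\ge s/(C\log M)$. Also, overwhelmingly, all counts are within $C\sqrt m\log M$ of $m$. By (4), these levels belong to
$$I_s=\{\lambda\ge1:\ |\lambda-m|\le C\sqrt m\log M,\ \ |p_\lambda-p_c|\le Cw(s)\log^2M\}.$$

Suppose first that $s\le\rho$. As in Lemma 2.2, an upper shape is determined by a rim bin $v$ of minimal count, and it occurs at level $h(v)$. A lower shape is determined by a rim bin $v$ of maximal count, and it occurs at level $h(v)+1$. Define
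$$E(v,n)=\bigcup_{\lambda\in I_s}\Big(\{h(v)\in\{\lambda-1,\lambda\}\}\cap A_\lambda(v,n)\Big).$$
Then $D_s$ is at most twice the number of $v\in B(x,4s)$ at which $E(v,s)$ holds. Since $A_\lambda(v,n)$ is independent of $h(v)$, Lemma 2.4 applies with $q=C(w(s)\log^2M+m^{-1/2})$. Overwhelmingly,
$$D_s\le C(1+q\Lambda(s))\log M\le C\Phi(s)\log^3M. \tag{7}$$

Suppose next that $s>\rho$. Then
$$|I_s|\le1+C\sqrt m\,w(s)\log^3M.$$
Indeed, if $Cw(s)\log^2M\le p_c/2$, the values $p_\lambda$ with $\lambda\in I_s$ are at least $cm^{-1/2}$ apart. If not, the first condition defining $I_s$ gives the bound.

At one level, the shapes counted by $D_s$ come from distinct components. Each component crosses the short way one of the 16 horizontal and vertical strips of width $s$ that subdivide $B(x,4s)$. If $j$ components of one color cross a strip, then that strip has at least $j-1$ disjoint crossings of each color. The minority color crosses with probability at most $1-c$, by monotonicity and (P1) at $p_c$. The van den Berg–Kesten (BK) inequality now shows that, overwhelmingly, each level contributes at most $C\log M$ shapes. Hence
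$$D_s\le C\log M+C\sqrt m\,w(s)\log^4M. \tag{8}$$

By (3), the sum of (7) over $s\le\rho$ is at most $C\Phi(\rho)\log^3M$. The sum of (8) over $s>\rho$ is at most $C\log^2M+C\sqrt m\,w(\rho)\log^4M$. This second sum is present only when $\rho<L$, and then $\sqrt m\,w(\rho)\le C\Phi(\rho)$. A union bound over $x$ completes the proof. □

## 5. Meaningful cores.

The false alarms of Section 3 could be removed by enlarging $|R|$, at a great cost in sensitivity. For hexagonal bins and $M\ge N^{7/4}$, only scores of order $N^{3/4}$ or more would remain meaningful. A better remedy is to stop counting the biased bins. In this section $M\ge1$ is arbitrary.

Let $g=h+\omega$, where the $\omega(x)$ are uniform on $[0,1)$ and independent of each other and of $h$. Every shape of $h$ is also a shape of $g$. The added variables ensure that a critical level is always present. Lemma 2.3 remains valid for events that involve them.

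The *core* of a set $S$ is its erosion $S^\circ=\{x:B(x,1)\subset S\}$. A *window* is a dyadic square in $\Omega$ of side at most $L/2$. A shape is *principal* if, for some window $W$, it is maximal among the shapes contained in $W^\circ$.

**Definition 5.1.** Let $S$ be a shape of $g$ with $|S\cup\partial^+S|\le N/2$. Set $n(S)=\min\{8N,\,2(N/|S|)^2\}$ if $S$ is principal, and $n(S)=8N$ otherwise. Define
$$NFA^\circ(S)=n(S)\,\Pr\big(\mathrm{Poisson}(m|S^\circ|)\ge k(S^\circ)\big).$$
The shape has an *$\epsilon$-meaningful core* if $NFA^\circ(S)<\epsilon$.

The smaller weight given to principal shapes follows the scale dependent calibration of scan statistics [19].

**Theorem 5.2.** *For all $M$, $L$ and $\epsilon>0$, the expected number of shapes with an $\epsilon$-meaningful core under the uniform model is at most $\epsilon$.*

**Proof.** For a fixed candidate $S$, let $\tau(S)$ be the Poisson tail in Definition 5.1. It depends only on the counts in $S^\circ$, and $\tilde{\mathbb P}(\tau(S)<t)\le t$.

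If a candidate $S'$ contains $S$, then neither $\partial S'$ nor $\partial^+S'$ meets $S^\circ$. By Lemma 2.2, the event that $S$ is a shape does not depend on the values in $S^\circ$. The same is true of the event that $S$ is a maximal shape in $W^\circ$. Under $\tilde{\mathbb P}$, each of these events is independent of $\tau(S)$.

For the weight $8N$, apply Lemma 2.3 to the set $S\cup\partial^+S$ and sum over the candidates allowed in Definition 5.1:
$$\sum_S\mathbb P\Big(S\text{ is a shape},\ \tau(S)<\frac\epsilon{8N}\Big)\le\frac{2\epsilon}{8N}\sum_S\tilde{\mathbb P}(S\text{ is a shape})\le\frac\epsilon2.$$

For the other weight, apply Lemma 2.3 to each window $W$. The maximal shapes in $W^\circ$ are disjoint, so the contribution is at most
$$\epsilon\sum_W\tilde{\mathbb E}\sum_{S\text{ maximal in }W^\circ}\Big(\frac{|S|}N\Big)^2\le\epsilon\sum_W\Big(\frac{|W|}N\Big)^2\le\epsilon\sum_{2^j\le L/2}\frac{4^j}N\le\frac\epsilon3.$$
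The two contributions add up to less than $\epsilon$. □

### 5.1. The meaningful core algorithm.

1. Compute the tree of shapes of $g$.
2. For each bin $x$ off the border, find the smallest node that contains $B(x,1)$. Add $1$ and $h(x)$ to two counters at that node.
3. Accumulate the counters from the leaves to the root. This gives $|S^\circ|$ and $k(S^\circ)$ for every shape.
4. For each shape $S$, find the smallest window $W$ with $S\subset W^\circ$, if there is one. Mark $S$ as principal if its parent is not contained in $W^\circ$.
5. Output the shapes with an $\epsilon$-meaningful core.

Step 2 consists of lowest common ancestor queries, and step 4 needs only bounding boxes. Steps 2 to 4 therefore take $O(N\log N)$ operations, whatever the height of the tree.

### 5.2. Detection at the optimal rate.

The next theorem makes no assumption on the density outside the square $Q$.

**Theorem 5.3.** *For every $\eta>0$ there is $C_\eta$ with the following property. Let $0<\epsilon,\theta\le1$. Let $f$ be a density and let $Q\subset\Omega$ be a square of side $\ell\ge C_\eta$ such that*
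$$\min_Qf\ge1+\theta,\qquad\sqrt m\,\big(\max_Qf-\min_Qf\big)\le w(\ell). \tag{9}$$
*If*
$$m\theta^2\ell^2\ge C_\eta\log\frac{eN}{\epsilon\ell^2}, \tag{10}$$
*then, with $\mathbb P_f$-probability at least $1-\eta$, some shape contained in $Q$ has an $\epsilon$-meaningful core of at least $\ell^2/C_\eta$ bins.*

**Proof.** The square $Q$ contains a dyadic square of side greater than $\ell/4$. One of its quadrants is a window $W$ of probability at most $1/4$ under $f$. All events below depend only on $W$. By Lemma 2.3, it suffices to bound the failure probability under $\tilde{\mathbb P}_f$ by $\eta/2$.

The law of $\mathrm{Poisson}(u)+\omega$ is continuous. Choose a real $\lambda$ such that this variable exceeds $\lambda$ with probability $p_c$ when $u=m\min_Qf$. The derivative of that probability with respect to $u$ is nonnegative and at most the largest Poisson mass, which is at most $m^{-1/2}$ for $u\ge m$.

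By (9), the bins of $W$ are then black independently, with probabilities between $p_c$ and $p_c+w(\ell)$. By (4), (P1) and monotonicity, any annulus in $W$ whose radii are large and have ratio two contains a circuit of a prescribed color with probability at least $c$.

Place $2J$ disjoint annuli of this kind around a central bin $o$ of $W$, with radii between $c4^{-J}\ell$ and $\ell/20$. With probability at least $1-2(1-c)^J$, one of the inner $J$ annuli has a black circuit and one of the outer $J$ has a white circuit. Choose $J$ so that this probability is at least $1-\eta/4$. On this event, the filled component of the black circuit is a shape in $W^\circ$. Hence the maximal shape $S$ in $W^\circ$ that contains $o$ exists and has $|S^\circ|\ge b\ell^2$, where $b$ depends only on $\eta$.

As in the proof of Theorem 5.2, conditioning on $S$ leaves the law of the counts in $S^\circ$ unchanged. Put $u=m|S^\circ|$. Then $k(S^\circ)$ is Poisson with mean at least $(1+\theta)u$. By Chebyshev's inequality it is at least $(1+\theta/2)u$, except with probability $8/(\theta^2u)\le\eta/4$. In that case Chernoff's bound gives
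$$NFA^\circ(S)\le2\Big(\frac N{b\ell^2}\Big)^2\exp\Big(-\frac{b\,m\theta^2\ell^2}{12}\Big).$$
By (10), this is less than $\epsilon$ when $C_\eta$ is large. □

The second condition in (9) holds automatically for a flat mode. It also allows irregular profiles near the detection limit. The four-arm exponent exceeds one [4, 18], so $w(\ell)\ge c\ell^{-1+a'}$ for some $a'>0$. When the two sides of (10) are comparable, any profile between $1+\theta$ and $1+2\theta$ thus satisfies (9), provided that $\ell$ exceeds a large constant times a fixed power of $\log(eN/\epsilon)$.

For fixed small $\epsilon$ and $\eta$, condition (10) cannot be improved beyond its constant. Lower bounds of this type are well known [2, 19]. The short argument is included in order to cover the multinomial model.

**Theorem 5.4.** *Let $\ell\le L/2$, $0<\theta\le1$ and $n=\lfloor L/\ell\rfloor^2$. For a square $Q$ of side $\ell$, let $f_Q$ be the density that equals $1+\theta$ on $Q$ and is constant elsewhere. Suppose that $m\theta^2\ell^2\le\frac12\log n$. Then every test with false alarm probability at most $\epsilon$ detects some $f_Q$ with probability at most $\epsilon+\frac12n^{-1/6}$.*

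**Proof.** Take $n$ disjoint squares and put $q=\ell^2/N\le1/4$. Then $f_Q=1+\theta(1_Q-q)/(1-q)$. Under $\mathbb P$, the product of the likelihood ratios of $f_Q$ and $f_{Q'}$ has expectation
$$\Big(1+\theta^2\,\frac{q1_{Q=Q'}-q^2}{(1-q)^2}\Big)^M.$$
This is at most $1$ when $Q\ne Q'$, and at most $\exp(4m\theta^2\ell^2/3)\le n^{2/3}$ when $Q=Q'$. The uniform mixture of the $n$ alternatives thus has $\chi^2$ divergence at most $n^{-1/3}$ from $\mathbb P$. Its total variation distance from $\mathbb P$ is at most $\frac12n^{-1/6}$. □

## 6. Conclusions.

The tree of shapes of a uniform histogram is governed by the levels nearest to the percolation threshold. For $M\ge N$, the two-arm and four-arm probabilities determine the largest score and the height of the tree up to logarithmic factors. The selected shapes can have scores that are a power of $N$, so a polynomial number of tests does not calibrate the original NFA at all loads. The bias is confined to the rim. After erosion the same kind of tree supports a valid Helmholtz test for all $M$ and $N$, and random tie breaking makes this test rate optimal for flat square modes.

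Several restrictions remain. The constants in Sections 3 and 4 are not explicit, so those results make no claim about the particular simulation in [8]. The exponents $3/4$, $2/7$ and $1/2$ are proved for hexagonal bins; they would follow for square bins if (2) were established there. Shapes that meet the border and the merging step of [8] have not been analyzed.

## Appendix.

### A.1. Proof of Lemma 2.4.

The method is the one commonly used for moments of critical cluster sizes; compare [14].

Let $x_1,\dots,x_j$ be distinct bins of $Q$, with $j\ge2$. Let $\nu(i)$ be the smallest index of a nearest neighbor of $x_i$ among the other points, and let $d_i=|x_i-x_{\nu(i)}|$. Along a cycle of $\nu$ the distances $d_i$ are equal, so $\nu(\nu(i))\le i$ there. Summing over the cycle shows that equality holds throughout. All cycles of $\nu$ therefore have length two.

The balls around the $x_i$ with radii $\min\{s,\lfloor(d_i-1)/2\rfloor\}$ are disjoint. Independence and (P5) give
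$$\tilde{\mathbb P}\Big(\bigcap_iE(x_i,s)\Big)\le\prod_iCq\,\pi_2(s)\,(s/d_i)^{1-a}.$$

The sums of $(s/|y|)^{1-a}$ and of $(s/|y|)^{2-2a}$ over $0<|y|\le9s$ are both at most $Cs^2$. Fix one of the at most $j^j$ maps $\nu$, and sum over the points, beginning at the leaves of its graph. A point off the cycles contributes a factor $Cs^2$, and a cycle contributes a factor $Cs^4$. Hence
$$\tilde{\mathbb E}[V(V-1)\cdots(V-j+1)]\le(Cjq\Lambda(s))^j.$$
This bound also holds for $j=1$. Since $j^j\le e^jj!$, the binomial expansion gives $\tilde{\mathbb E}(1+u)^V\le2$ for $u=c/(1+q\Lambda(s))$. The lemma follows from $\log(1+u)\ge u/2$. □

### A.2. Proof of Lemma 2.5.

Write $p=p_\lambda$. A shape of the stated kind produces paths of both colors in $3Q$ with diameter at least $s-1$. By (P2), $K$ can be chosen so that such paths have probability at most $\eta$ when $s>K\xi(p)$. In that case let $G_Q$ be their absence.

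Now suppose that $s\le K\xi(p)$. If $s$ is less than a constant $s_0$, the claim holds with $b=s_0^{-2}$ and $G_Q$ certain. Assume then that $s\ge s_0$, where $s_0$ is large in terms of $K$ and $\eta$. By (P4), $p$ is close to $p_c$, so (P1) applies to both colors up to scale $s$.

The rim joins $Q$ to the outside of $3Q$. It therefore crosses the short way one of the four $s\times3s$ rectangles that cover $3Q\setminus Q$. Fix one rectangle and one color, say the right rectangle and black. It suffices to prove that, with probability at least $1-\eta/8$, every black left-right crossing is joined by a black path in $5Q$ to a black circuit in $5Q$ that surrounds $bs^2$ bins. These bins belong to the filled component. The argument adapts the use of lowest crossings in Kesten's separation lemma [10].

In the square convention, add a permanently black vertex at the center of each face, so that black paths become paths in a planar graph. Let $\gamma_1$ be the lowest crossing, and let $\gamma_{i+1}$ be the lowest crossing strictly above $\gamma_i$. Every crossing meets one of the $\gamma_i$. By (P1) and the BK inequality, there are more than $n$ of them with probability at most $(1-c_K)^n$. The event $\{\gamma_i=\gamma\}$ depends only on the bins of the rectangle on or below $\gamma$ [9, Chapter 2].

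Condition on $\gamma_i=\gamma$, and place the origin at the right endpoint of $\gamma$. Extend $\gamma$ by horizontal rays at both ends. The resulting curve divides the plane, and the colors strictly above it still have their original law. Complete them with independent colors to a new percolation configuration on the whole plane.

For an integer $u\le s/5$, let $J_u$ be the event that the new configuration has black lengthwise crossings of the six rectangles
$$[-2u,4u]\times[u,2u],\qquad[-2u,-u]\times[-2u,2u],\qquad[-2u,0]\times[-2u,-u],$$
$$[u,2u]\times[u,4u],\qquad[3u,4u]\times[u,4u],\qquad[u,4u]\times[3u,4u].$$
By (P1) and Harris' inequality, $J_u$ has probability at least $c'_K>0$.

On $J_u$, the first crossing and the last three contain a circuit in $[u,4u]^2$ around $(2u,3u)^2$. This circuit lies above the dividing curve. The first three crossings contain a path from the circuit to the segment $\{0\}\times[-2u,-u]$, which lies below the curve. The path avoids both rays, so it meets $\gamma$, and until then it stays above the curve. The circuit is therefore black and joined to $\gamma$ in the original configuration.

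The events $J_u$ for $u=\lfloor5^{-j}s\rfloor$, $1\le j\le t$, involve disjoint sets of bins in $5Q$. The total failure probability is thus at most
$$(1-c_K)^n+n(1-c'_K)^t.$$
Choose $n$ and then $t$ so that this is at most $\eta/8$. For $s_0$ large, each of the circuits surrounds at least $5^{-2t}s^2/4$ bins. □

### A.3. Proof of Lemma 2.6.

The sets $U$ and $O$ are disjoint. Gluing at most $Cn$ rectangle crossings in each of them, by (P1) and Harris' inequality, gives $\tilde{\mathbb P}(F)\ge c^n$.

By (P3), the number of contacts in a column has mean at least $c\Lambda(r)$. Each contact $x$ satisfies $A_\lambda(x,r)$, so Lemma 2.4 bounds the second moment by $C\Lambda(r)^2$. By the Paley–Zygmund inequality, a column has at least $c\Lambda(r)$ contacts with probability at least $c$. The columns are disjoint. Hence the event $G$ that all of them do so has probability at least $c^n$.

Condition on the counts outside $U\cup O$. Both $F$ and $G$ are increasing in the counts of $U$ and decreasing in the counts of $O$, and $F$ is independent of the conditioning. Harris' inequality, with the order reversed on $O$, gives $\tilde{\mathbb P}(F\cap G)\ge\tilde{\mathbb P}(F)\tilde{\mathbb P}(G)$. This proves the first statement.

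On $F$, the crossing is black and the circuit is white at the intermediate level $\lambda$. The circuit surrounds the black component of the crossing, so the filled component $S$ and its outer rim lie in $\Gamma$. The black path of a contact $x$ traverses $U$ vertically, which places $x$ in this component. The white path from $x-(0,1)$ traverses $O$ and meets the circuit, which places $x-(0,1)$ outside $S$. Thus $x\in\partial S$ and $x-(0,1)\in\partial^+S$. □
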